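# Symmetrized Variational Inference from a Single Sample: A Pointwise Proof of the ELBO Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Permuting the hidden neurons of a Bayesian neural network leaves its posterior unchanged, which suggests averaging the variational posterior over all such permutations. The main theorem of Gelberg, van der Ouderaa, van der Wilk and Gal (2024) identifies the resulting gain in the evidence lower bound (ELBO) with a gain in entropy and with a mutual information. We prove this theorem by observing that all three quantities are the mean of one random variable. The proof has no intermediate lemmas. We also give short, self-contained proofs of the other two theorems of that paper, in stronger forms. In particular, exchanging two neurons replaces its volume argument for the proximity of equivalent modes, and improves the relative distance from $\mathcal O((d_i+d_o)/\log d_h)$ to $\sqrt{8/d_h}$.

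## 1. Introduction

A Bayesian neural network (BNN) describes uncertainty through a posterior distribution on its weights. Variational inference (VI) approximates this posterior by maximizing the ELBO over a tractable family (Blundell et al., 2015). The usual families are unimodal, whereas each mode of the posterior is repeated under every relabeling of the hidden neurons.

Gelberg et al. (2024) address this mismatch by replacing a variational density $q$ with its average $q^G$ over the permutation group $G$. Their method and its guarantee of improvement both rest on their Theorem 4.1:

$$
\text{gain in ELBO}\;=\;\text{gain in entropy}\;=\;\text{mutual information of the permutation and the weights}.
$$

Their proof evaluates these quantities separately, as integrals, and then matches the results. We compare them before integrating. Draw $\mathbf u\sim q$ and apply a random permutation to obtain $\boldsymbol\omega\sim q^G$. On this sample, each of the three quantities is represented by the same number, $\log q(\mathbf u)-\log q^G(\boldsymbol\omega)$.

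**Contributions.** (1) We prove the ELBO correction at full strength by a pointwise substitution followed by one expectation. (2) We prove a stronger mode proximity theorem, valid at any depth, using a single transposition. (3) We derive the guarantee for the entropy estimator, with a rate and without invoking the InfoNCE theorem. Our statements carry the same numbers as their counterparts in Gelberg et al.

**Related work.** Two earlier arguments also lead to the ELBO correction. Jaakkola and Jordan (1998) write the variational bound of any mixture as the mean bound of its components plus a mutual information; see also Lange et al. (2021). Alternatively, the gain from symmetrization can be expressed as $\mathrm{KL}(q\,\|\,q^G)$. Gour et al. (2009) do this for the entropy of quantum states, and Kurle et al. (2022) for the ELBO. Section 4 compares these routes with ours. The sampling description of $q^G$ that we use appears in Appendix C of Gelberg et al., where it serves to compare predictions. Writing expectations in terms of an underlying sample is the familiar reparametrization device (Kingma and Welling, 2014).

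The entropy estimator is an instance of the semi-implicit surrogate of Yin and Zhou (2018), which Molchanov et al. (2019) proved to be a lower bound. Our treatment adapts the symmetry argument of the latter paper and the soft covering calculations of information theory (Cuff, 2013; Hou and Kramer, 2013), and we claim no new idea there. Exchanges of two neurons have been studied in connection with loss landscapes (Brea et al., 2019; Bürgin et al., 2026). We are not aware of an earlier statement of the bound in Theorem 3.1.

## 2. Preliminaries

**Notation.** The weight space is $\mathcal W=\mathbb R^D$, densities are taken with respect to Lebesgue measure, and logarithms are natural. A finite group $G$, with identity $e$, acts on $\mathcal W$ by orthogonal maps. We fix the variational parameters $\theta$ and write $q=q_\theta$ for an arbitrary probability density.

**Variational inference.** Let $\pi(\boldsymbol\omega)=p(\mathbf Y\mid\mathbf X,\boldsymbol\omega)\,p(\boldsymbol\omega)$ be the likelihood times the prior. The ELBO and the entropy of $q$ are

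$$
\mathcal L(q)=\mathbb E_{\mathbf u\sim q}\log\frac{\pi(\mathbf u)}{q(\mathbf u)},
\qquad
H(q)=-\mathbb E_{\mathbf u\sim q}\log q(\mathbf u).
$$

Statements involving these expectations presuppose that they exist. Infinite values are allowed unless we say otherwise.

**Permutation symmetries.** In a multilayer perceptron (MLP) with hidden widths $d_1,\dots,d_{L-1}$, the group $G=S_{d_1}\times\dots\times S_{d_{L-1}}$ relabels the neurons of each hidden layer. A neuron carries its incoming weights, bias and outgoing weights with it. This action permutes the coordinates of $\mathcal W$ and preserves the network function, hence the likelihood. Like Gelberg et al., we take the prior to be invariant, so that

$$
\pi(g\cdot\boldsymbol\omega)=\pi(\boldsymbol\omega)\qquad\text{for all } g\in G. \tag{1}
$$

Section 4 uses nothing about the model beyond (1).

## 3. Proximity of Equivalent Modes

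The case for symmetrization begins with the observation that equivalent modes of a wide network lie close together relative to their norm. Gelberg et al. establish this by packing $|G|$ balls into weight space and estimating $\log|G|$. It is enough to note that a wide layer contains two neurons with small weights.

**Theorem 3.1.** *Consider an MLP of any depth that has a hidden layer of width $d_h\ge2$. For every $\boldsymbol\omega\in\mathcal W$ there is a transposition $g\ne e$ of two neurons in that layer with*

$$
\|\boldsymbol\omega-g\cdot\boldsymbol\omega\|_2\le\sqrt{8/d_h}\;\|\boldsymbol\omega\|_2 .
$$

Appendix A contains the proof. For input and output dimensions $d_i,d_o\ge1$, the inequality $\log d_h\le\sqrt{d_h}$ gives

$$
\sqrt{8/d_h}\le\sqrt2\,\frac{d_i+d_o}{\log d_h},
$$

which recovers the original theorem. As in that theorem, it is the group element that is nontrivial. It fixes $\boldsymbol\omega$ if the two neurons happen to be identical.

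**Sharpness.** Take $d_i=d_h$, let the first weight matrix be the identity, and set all other parameters to zero. Then $\|\boldsymbol\omega\|_2=\sqrt{d_h}$. A nontrivial permutation of the first hidden layer changes at least two rows, each by $\sqrt2$ in norm, so it moves $\boldsymbol\omega$ by at least $2$. Among bounds that depend on $d_h$ alone, Theorem 3.1 is therefore optimal up to a factor of $\sqrt2$.

## 4. Symmetrization Through a Single Sample

The symmetrization $q^G$ is the marginal density of the weights in the model

$$
g\sim\mathrm{uniform}(G),\qquad
q^G(\boldsymbol\omega\mid g)=q(g^{-1}\cdot\boldsymbol\omega),\qquad
q^G(\boldsymbol\omega)=\frac1{|G|}\sum_{g\in G}q(g^{-1}\cdot\boldsymbol\omega). \tag{2}
$$

Orthogonal maps preserve volume, so (2) is the law of the pair $(g,\boldsymbol\omega)$ generated by

$$
\mathbf u\sim q\ \text{ and }\ g\sim\mathrm{uniform}(G)\ \text{ independently},\qquad \boldsymbol\omega=g\cdot\mathbf u. \tag{3}
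$$

The mutual information of this pair is, by definition,

$$
I(g;\boldsymbol\omega)=\mathbb E\log\frac{q^G(\boldsymbol\omega\mid g)}{q^G(\boldsymbol\omega)}.
$$

**The ELBO correction.** We can now state the main theorem. In the notation of Gelberg et al., $\mathcal L(q)$ is $\mathcal L_{\mathrm{VI}}(\theta)$ and $\mathcal L(q^G)$ is $\mathcal L^G_{\mathrm{VI}}(\theta)$.

**Theorem 4.1** (Gelberg et al., 2024). *For every variational density $q$,*

$$
\mathcal L(q^G)=\mathcal L(q)+I(g;\boldsymbol\omega),
\qquad
H(q^G)=H(q)+I(g;\boldsymbol\omega).
$$

*In particular, $\mathcal L(q^G)=\mathcal L(q)+H(q^G)-H(q)$ whenever $H(q)$ is finite.*

The proof, in Appendix B, uses the random variable

$$
Z=\log q(\mathbf u)-\log q^G(\boldsymbol\omega). \tag{4}
$$

It shows along the way that $\mathbb EZ=I(g;\boldsymbol\omega)$ and $\mathbb Ee^{-Z}\le1$. These two facts give the guarantee of improvement.

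**Corollary 4.2.** *If $\mathcal L(q)$ is finite, then $\mathcal L(q^G)\ge\mathcal L(q)$. Equality holds exactly when the distribution $q$ is $G$-invariant.*

*Proof of Corollary 4.2.* We have $z\ge1-e^{-z}$, with equality only at $z=0$. Hence $\mathbb EZ\ge1-\mathbb Ee^{-Z}\ge0$, and $\mathbb EZ=0$ forces $Z=0$ almost surely. In that case each density $q^G(\cdot\mid g)$ agrees with $q^G$ almost everywhere on the set where the former is positive. Both integrate to one, so they agree almost everywhere. Thus all translates of $q$ coincide. Conversely, an invariant $q$ equals $q^G$. ∎

**Comparison with earlier proofs.** Every route uses (1) and the preservation of volume. The table lists the intermediate statements that each one passes through to reach both equalities of Theorem 4.1.

| Route | Intermediate statements |
|---|---|
| Gelberg et al. (2024) | The expected log-likelihood is unchanged. The expected log-prior is unchanged. Orthogonal maps preserve entropy. Mutual information is a difference of entropies. |
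| Specializing Jaakkola and Jordan (1998) | The ELBO of a mixture decomposes. Translates of $q$ have equal ELBO. Translates have equal entropy. Mutual information is a difference of entropies. |
| Through $\mathrm{KL}(q\,\Vert\,q^G)$, following Gour et al. (2009) and Kurle et al. (2022) | Invariant functions have equal means under $q$ and $q^G$. The density $q^G$ is invariant. Translates of $q$ have equal divergence from $q^G$, or equal entropy. |
| Appendix B | The sampling description (3). |

The earlier routes show, one functional at a time, that an integral is unaffected by the group. Under (3) the integrands themselves coincide, so those steps disappear. Our proof does not use the invariance of $q^G$, or even the fact that $G$ is closed under composition.

**Estimating the correction.** The sum defining $q^G$ is too large to compute. Gelberg et al. therefore train with

$$
H^K=-\mathbb E\log\left[\frac1K\Big(q(\mathbf u)+\sum_{j=1}^{K-1}q(h_j^{-1}\cdot\mathbf u)\Big)\right]
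$$

in place of $H(q^G)$, where $\mathbf u\sim q$ and $h_1,\dots,h_{K-1}\sim\mathrm{uniform}(G)$ are independent.

**Theorem 4.3.** *For every $K\ge1$,*

$$
H(q^G)-\log\Big(1+\frac{|G|-1}{K}\Big)\le H^K\le H(q^G).
$$

*In particular, $H^K\to H(q^G)$ as $K\to\infty$.*

Appendix C contains the proof. The original argument imports both the upper bound and the limit from the theory of InfoNCE (van den Oord et al., 2018; Poole et al., 2019; Chen et al., 2021). Here they follow from the mean and variance of a bounded sample average. The same rate can be read from the Jensen step in equation (9) of Hou and Kramer (2013).

When $H(q)$ is finite, Theorems 4.1 and 4.3 show that the training objective $\mathcal L(q)-H(q)+H^K$ is a lower bound on $\mathcal L(q^G)$ and converges to it.

## 5. Conclusion

The ELBO correction for symmetrized posteriors is the expectation of an identity that holds sample by sample. Together with a transposition and a variance calculation, this gives elementary proofs of all three theorems of Gelberg et al. (2024).

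**Limitations.** Theorem 4.1 is their result, and our contribution to it is the proof. The alternative routes in Section 4 are also elementary, and the saving over them consists of removing their intermediate statements. The rate in Theorem 4.3 is a worst-case bound, which is small only when $K$ is large compared with $|G|$.

**Future directions.** Theorem 3.1 finds a nearby equivalent mode among the transpositions, which uniform sampling from $G$ rarely selects. They are therefore natural candidates for the importance sampling scheme that Gelberg et al. propose as future work.

## Appendix A. Mode Proximity by One Transposition

*Proof of Theorem 3.1.* Let $\mathbf v_j$ list the incoming weights, bias and outgoing weights of neuron $j$ in the given layer. These vectors occupy disjoint coordinates of $\boldsymbol\omega$. The two shortest, $\mathbf v_a$ and $\mathbf v_b$, therefore satisfy $\|\mathbf v_a\|_2^2+\|\mathbf v_b\|_2^2\le2\|\boldsymbol\omega\|_2^2/d_h$. The transposition $g=(a\ b)$ exchanges them and fixes every other coordinate, so

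$$
\|\boldsymbol\omega-g\cdot\boldsymbol\omega\|_2^2
=2\|\mathbf v_a-\mathbf v_b\|_2^2
\le4\big(\|\mathbf v_a\|_2^2+\|\mathbf v_b\|_2^2\big)
\le\frac8{d_h}\|\boldsymbol\omega\|_2^2. \qquad ∎
$$

## Appendix B. The Pointwise ELBO Identity

*Proof of Theorem 4.1.* Sample $\boldsymbol\omega=g\cdot\mathbf u$ as in (3), and let $Z=\log q(\mathbf u)-\log q^G(\boldsymbol\omega)$. Since $q^G(\boldsymbol\omega\mid g)=q(\mathbf u)$ and $\pi(\boldsymbol\omega)=\pi(\mathbf u)$,

$$
\begin{aligned}
\log\frac{q^G(\boldsymbol\omega\mid g)}{q^G(\boldsymbol\omega)}&=Z,\\
-\log q^G(\boldsymbol\omega)&=-\log q(\mathbf u)+Z,\\
\log\frac{\pi(\boldsymbol\omega)}{q^G(\boldsymbol\omega)}&=\log\frac{\pi(\mathbf u)}{q(\mathbf u)}+Z.
\end{aligned}
$$

Taking expectations gives $I(g;\boldsymbol\omega)=\mathbb EZ$, $\;H(q^G)=H(q)+\mathbb EZ$, and $\mathcal L(q^G)=\mathcal L(q)+\mathbb EZ$. ∎

**Integrability.** Splitting the expectations uses the standard fact that mutual information with a finite variable is an absolutely convergent integral. For completeness, here is the check. A density is almost surely positive and finite at its own sample, so $Z$ is almost surely finite. By (2) and the first identity above,

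$$
Z\le\log|G|,
\qquad
\mathbb Ee^{-Z}=\frac1{|G|}\sum_{g\in G}\int_{\{q^G(\cdot\mid g)>0\}}q^G(\boldsymbol\omega)\,d\boldsymbol\omega\le1.
$$

Hence $|Z|\le\log|G|+e^{-Z}$ is integrable.

## Appendix C. Entropy Estimation by a Sample Average

*Proof of Theorem 4.3.* Draw $\boldsymbol\omega\sim q^G$ and $g_0,\dots,g_{K-1}\sim\mathrm{uniform}(G)$, all independently, and set

$$
r_j=\frac{q(g_j^{-1}\cdot\boldsymbol\omega)}{q^G(\boldsymbol\omega)},
\qquad
\bar r=\frac1K\sum_{j=0}^{K-1}r_j .
$$

Given $\boldsymbol\omega$, the $r_j$ are i.i.d. By (2), they lie in $[0,|G|]$ and have mean one. Their conditional variance is therefore at most $|G|-1$, and

$$
\mathbb E\bar r=1,\qquad \mathbb E\bar r^2\le1+\frac{|G|-1}{K}. \tag{5}
$$

Reweight the probability measure by $r_0$. The pair $(g_0,\boldsymbol\omega)$ then has law (2), and the other $g_j$ remain i.i.d. uniform and independent of this pair. By (3), $\mathbf u=g_0^{-1}\cdot\boldsymbol\omega$ has law $q$. Given $(g_0,\mathbf u)$, the elements $h_j=g_0^{-1}g_j$ for $j\ge1$ are i.i.d. uniform. Moreover,

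$$
\frac1K\Big(q(\mathbf u)+\sum_{j=1}^{K-1}q(h_j^{-1}\cdot\mathbf u)\Big)=q^G(\boldsymbol\omega)\,\bar r .
$$

Apply $-\log$ and take the reweighted expectation. With $\mathbb E$ still denoting the original expectation, we obtain

$$
H^K=H(q^G)-\mathbb E[r_0\log\bar r]=H(q^G)-\mathbb E[\bar r\log\bar r]. \tag{6}
$$

The second equality holds because $\mathbb E[r_j\log\bar r]$ is the same for every $j$. With the convention $0\log0=0$, these integrands are bounded, since $0\le r_j\le K\bar r\le K|G|$.

Finally, apply Jensen's inequality to $x\log x$, and then to $\log x$ under the measure reweighted by $\bar r$. Since $\mathbb E\bar r=1$, this gives

$$
0\le\mathbb E[\bar r\log\bar r]\le\log\mathbb E\bar r^2 .
$$

Combining these inequalities with (5) and (6) proves the theorem. ∎
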